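\documentclass[12pt]{article}
\usepackage{amsmath, amsfonts, amsthm, amssymb}
\usepackage{times}
\usepackage{a4wide}

\renewcommand{\thesubsubsection}{\arabic{subsubsection}}

\def \RR {\mathbb R}
\def \EE {\mathbb E}
\def \PP {\mathbb P}
\def \eps {\varepsilon}
\def \ii {\mathrm i}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Local tail bounds under limited independence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Klartag and Sodin bounded the gap between the $e^{-r}$ and $e^{-r-1}$ quantiles of a polynomial of degree $d$ in independent signs. The corresponding global tail bound needs only $O(r)$-wise independence, and we ask whether the same is true of the local one. For fixed $d$ and large $r$, the answer is positive if and only if $d=1$. In that case, $O(r/\eps^2)$-wise independence determines the probability of any halfspace of measure $e^{-r}$ up to a factor $1\pm\eps$, which is optimal. For each $d\ge2$, the local bound requires independence of order at least $(r/\log r)^{3/2}$, and independence of order $r^2(\log r)^{O(d)}$ suffices. The exact exponent for $d \geq 2$ is left open.
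\end{abstract}

\subsubsection{}
Many concentration inequalities remain valid when independence is replaced by limited independence; see e.g.\ \cite{SSS,BS}. Here we examine whether this is so for local tail bounds.

\medskip
Let $X$ be a uniform random point of $\{-1,1\}^n$. A random point $Y$ of the cube is {\em $k$-wise independent} if $\EE Q(Y)=\EE Q(X)$ for every polynomial $Q$ of degree at most $k$; equivalently, any $k$ of its coordinates are independent symmetric signs. Fix a real polynomial $P\not\equiv0$ of degree at most $d$. We denote by $a_r$ an $e^{-r}$-quantile of $P(X)$, so that
\[ \PP(P(X)>a_r)\le e^{-r}\le \PP(P(X)\ge a_r), \]
and by $b_r$ an $e^{-r}$-quantile of $P(Y)$.

Bonami's inequality \cite[Theorem 9.21]{O} states that
\begin{equation}\label{bonami}
\|Q(X)\|_q\le (q-1)^{(\deg Q)/2}\,\|Q(X)\|_2 \qquad (q\ge2).
\end{equation}
(It extends to complex $Q$ by the triangle inequality in $L^{q/2}$.) Together with Markov's inequality for $P^q$, where $q$ is an even integer of order $r/d+1$, it yields the global tail bound
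\begin{equation}\label{global}
a_r\le C^d\left(\frac rd+1\right)^{d/2}\|P(X)\|_2 .
\end{equation}
The polynomial $P^q$ has degree at most $C(r+d)$. Hence $b_r$ obeys (\ref{global}) as soon as $k\ge C(r+d)$. For $d=1$ this goes back to \cite{SSS}, and independence of order $r$ is necessary \cite{BS}.

Klartag and Sodin \cite[Proposition 1]{KS} proved the {\em local} bound
\begin{equation}\label{local}
a_{r+1}-a_r\le C^d\left(\frac rd+1\right)^{\frac d2-1}\|P(X)\|_2 \qquad (r\ge1),
\end{equation}
conjectured by Keller and Klein. The case $d=1$ is due to Devroye and Lugosi \cite{DL}; see also \cite{KK}. The proof of (\ref{local}) applies the log-Sobolev inequality to $(P-a_r)_+$. This argument is not available for $Y$, whose support need not contain a single edge of the cube. Does (\ref{local}) nevertheless follow from $O(r)$-wise independence? If not, does independence of order polynomial in $r$ suffice?

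The second question has a positive answer in every degree.

\begin{theorem}\label{thm_upper}
For every $d\ge2$ there is $C_d>0$ with the following property. Let $r\ge C_d$, and let $Y$ be $k$-wise independent with
\[ k\ge r^2(\log r)^{5d+10}. \]
Let $P\not\equiv 0$ have degree at most $d$, and set $\Delta=r^{\frac d2-1}\|P(X)\|_2$. Then for all $t\in\RR$,
\begin{equation}\label{compare}
\PP\big(P(Y)\ge t+\Delta\big)\le\Big(1+\frac1r\Big)\,\PP\big(P(X)>t-\Delta\big)+e^{-2r},
\end{equation}
and the same holds with $X$ and $Y$ interchanged. Consequently,
\[ |b_r-a_r|\le C_d\,\Delta \qquad\text{and}\qquad b_{r+1}-b_r\le C_d\,\Delta . \]
\end{theorem}

The answer to the first question depends on the degree. In degree one it is positive, and the threshold need not be shifted at all.

\begin{theorem}\label{thm_linear}
There are universal constants $C,C'>0$ such that, if $r\ge1$ and $Y$ is $k$-wise independent with $k\ge Cr$, then every halfspace $H\subseteq\RR^n$ satisfies
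\begin{equation}\label{halfspace}
\big|\PP(Y\in H)-\PP(X\in H)\big|\le C\sqrt{\frac rk}\;\big(\PP(X\in H)+e^{-r}\big).
\end{equation}
Consequently, if $d=1$, $r\ge2$ and $k\ge C'r$, then $a_{r-1}\le b_r\le a_{r+1}$ and $b_{r+1}-b_r\le C'r^{-1/2}\|P(X)\|_2$.
\end{theorem}

The factor $\sqrt{r/k}$ cannot be improved (Remark \ref{rem_sharp}). In all higher degrees the answer is negative.

\begin{theorem}\label{thm_lower}
For every $d\ge2$ there is $c_d>0$ with the following property. Let $r\ge1/c_d$, and let $k$ be an integer with $r\le k\le(r/\log r)^{3/2}$. Then for some $n$ there are a polynomial $P\not\equiv0$ of degree at most $d$ and a $k$-wise independent $Y$ such that
\[ b_{r+1}-b_r\ge c_d\,\frac{(r/\log r)^{3/2}}{k}\cdot r^{\frac d2-1}\|P(X)\|_2 . \]
\end{theorem}

\noindent Thus for $d\ge2$, under $O(r)$-wise independence, (\ref{global}) holds while (\ref{local}) may fail by a factor $r^{1/2-o(1)}$.

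\medskip
The distribution of a polynomial under limited independence has mostly been studied up to an additive error $\eps$. We refer to \cite{BGP,DGJSV} for $d=1$, to \cite{DKN} for $d=2$, and to \cite{K1} and the recent preprint \cite{N} for all degrees in Gauss space. An additive error $\eps$ requires $k\ge c\eps^{-2}$ already for $d=1$, so such statements locate the $e^{-r}$-quantile only when $k$ is exponential in $r$. The closest result with a relative error that we know of is due to Diakonikolas, Iakovidis, Kane and Liu \cite[Theorem 1.5]{DIKL}. They sandwich a Gaussian halfspace of measure $e^{-r}$, with relative error $\eps$, between polynomials of degree $O(r^3\eps^{-2}\log^2(1/\eps))$. Theorem \ref{thm_linear} gives relative error $\eps$ with $k=O(r\eps^{-2})$, on the cube and for arbitrary weights.

\subsubsection{}
We prepare the proof of Theorem \ref{thm_upper} with two lemmas. For a function $f$ on the cube, write $\|f\|=\|f(X)\|_2$, and let $\Pi_Kf$ be the part of degree at most $K$ in the expansion $f=\sum_S\hat f(S)\prod_{i\in S}x_i$. The letters $c,C$ denote positive constants, which may depend on $d$ and change from line to line.

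We use a smooth step function, constructed as in \cite{I}. Let $\delta_1,\delta_2,\ldots$ be proportional to $1/(i\log^2(i+1))$, with sum $1$. Let $\chi$ be the distribution function of $\sum\delta_iU_i$, where the $U_i$ are independent and uniform in $[-1,1]$. Then $\chi=0$ on $(-\infty,-1]$ and $\chi=1$ on $[1,\infty)$. By Fourier inversion,
\begin{equation}\label{inversion}
\chi(w)=\frac12+\frac1\pi\int_0^\infty h(\zeta)\sin(\zeta w)\,d\zeta,\qquad
h(\zeta)=\frac1\zeta\prod_{i\ge1}\frac{\sin\delta_i\zeta}{\delta_i\zeta}.
\end{equation}
Using $|\sin z/z|\le e^{|\Im z|}\min(1,1/|z|)$ and counting the indices with $\delta_i|\zeta|\ge e$, we see that for complex $\zeta$,
\begin{equation}\label{decay}
|\zeta h(\zeta)|\le C\exp\Big(|\Im\zeta|-\frac{c|\zeta|}{\log^2(2+|\zeta|)}\Big).
\end{equation}
For $v>0$ and $w\in\RR$ set
\[ g_v(w)=\int_0^\infty h(\xi+v)e^{\ii\xi w}\,d\xi,\qquad
\omega(v)=\int_v^\infty|h(\zeta)|\,d\zeta+\frac1{(1+v)^2}. \]
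Then $|g_v|\le\omega(v)$ and $\int_0^\infty\omega(v)\,dv\le C$.

The first lemma reduces the problem to approximation in $L^2$ of the uniform measure. It rests on Duhamel's formula. (In Gauss space, a different passage from $L^2$ estimates to limited independence, by means of the wave operator, appears in \cite{N}.)

\begin{lemma}\label{lem_transfer}
Let $K\ge d$ be an integer, let $Y$ be $2(K+d)$-wise independent, and let $F=P-t$ with $t \in \RR$. Then
\[ \Big|\,\|\chi(F(Y))\|_2-\|\chi(F(X))\|_2\Big|\le
4(2K+1)^{d/2}\,\|P\|\int_0^\infty\big\|g_v(F)-\Pi_{K-d}\,g_v(F)\big\|\,dv . \]
\end{lemma}

\begin{proof}
Consider the commutator
\[ Af=P\,\Pi_Kf-\Pi_K(Pf)=F\,\Pi_Kf-\Pi_K(Ff). \]
If $\deg Q\le K$, then H\"older's inequality and (\ref{bonami}) give
\[ \|PQ\|\le\|P(X)\|_{2K+2}\,\|Q(X)\|_{2+2/K}\le B\|Q\|,\qquad B=e(2K+1)^{d/2}\|P\|. \]
Thus $f\mapsto P\,\Pi_Kf$ and its adjoint $f \mapsto \Pi_K(Pf)$ have norm at most $B$. Since $A$ annihilates polynomials of degree at most $K-d$, and $Af$ always has degree at most $K+d$,
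\begin{equation}\label{commutator}
\|(Af)(Y)\|_2=\|Af\|\le2B\,\|f-\Pi_{K-d}f\|.
\end{equation}
Differentiating $e^{\ii(\zeta-\xi)F}\,\Pi_Ke^{\ii\xi F}$ in $\xi$, we obtain at every point of the cube
\[ e^{\ii\zeta F}-\Pi_Ke^{\ii\zeta F}=\ii\int_0^\zeta e^{\ii(\zeta-\xi)F}\cdot Ae^{\ii\xi F}\,d\xi . \]
Take the imaginary part, insert it in (\ref{inversion}), and substitute $v=\zeta-\xi$. The double integral converges absolutely by (\ref{decay}), and
\[ \chi(F)-\Pi_K\chi(F)=\frac1\pi\,\Re\int_0^\infty e^{\ii vF}\cdot A\big(g_v(F)\big)\,dv . \]
The factor $e^{\ii vF}$ has modulus one. By (\ref{commutator}), the left-hand side, evaluated either at $X$ or at $Y$, has $L^2$ norm at most $\frac{2B}\pi\int_0^\infty\|g_v(F)-\Pi_{K-d}\,g_v(F)\|\,dv$. Finally, $\Pi_K\chi(F)$ has the same $L^2$ norm at $X$ and at $Y$.
\end{proof}

The second lemma divides the variables into blocks on each of which $P$ is almost affine; compare the use of blocks in \cite{K2}. For $J\subseteq\{1,\ldots,n\}$, let $\ell_J$ be the sum of the monomials of $P$ containing exactly one variable from $J$, and $R_J$ the sum of those containing at least two.

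\begin{lemma}\label{lem_blocks}
For every integer $m\ge1$ there is a partition of $\{1,\ldots,n\}$ into at most $4m$ blocks, such that each block $J$ is either a singleton or satisfies
\[ \|\ell_J\|^2\le\frac{2d}m\|P\|^2,\qquad \|R_J\|\le\frac dm\|P\| . \]
\end{lemma}

\begin{proof}
Assume $\|P\|=1$. The quantity $w(J)=\sum_S\binom{\#(S\cap J)}2\hat P(S)^2$ increases with $J$, and $\|R_J\|^2\le w(J)\le d^2$. Random splitting shows that any $J$ can be divided into $q$ parts whose values of $w$ add up to at most $w(J)/q$. Divide $\{1,\ldots,n\}$ in this way into $m$ parts, and then divide each part $J$ into $\lfloor m^2w(J)/d^2\rfloor+1$ parts. This produces at most $2m$ sets, each with $w\le d^2/m^2$.

Next, the influences $I_i=\sum_{S\ni i}\hat P(S)^2$ add up to at most $d$, and $\|\ell_J\|^2\le\sum_{i\in J}I_i$. Turn the indices with $I_i>d/m$ into singletons; there are at most $m$ of them. Cut what is left of each set greedily into pieces of total influence between $d/m$ and $2d/m$, and one remainder of smaller influence. There are at most $m$ pieces and $2m$ remainders.
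\end{proof}

\subsubsection{}
In this section $d\ge2$ is fixed and $r$ is large enough in terms of $d$. We normalize $\|P\|=r^{1-d/2}$, so that $\Delta=1$, and set
\[ F=P-t,\qquad L=\log r,\qquad j=\lceil rL^9\rceil,\qquad N=(d+1)j,\qquad m=\lceil rL^{5d}\rceil . \]
We have to approximate $g_v(F)$ with an error that is small compared with $\|\chi(F)\|$, although $P(X)$ may have far more mass slightly below $t$ than above it. This is done by an exponential tilt, chosen separately on each subcube.

\begin{lemma}\label{lem_main}
Let $J$ be a block of the partition in Lemma \ref{lem_blocks}, and let $v>0$. There is a function $Q$ on the cube, of degree at most $N$ in the variables $(x_i)_{i\in J}$, such that
\[ \|g_v(F)-Q\|\le\omega(v)\big(e^{-cL^2}\|\chi(F)\|+3e^{-5r}\big). \]
\end{lemma}

\begin{proof}
For a singleton take $Q=g_v(F)$. Otherwise, let $y$ stand for the variables outside $J$, and let $\PP_y$, $\EE_y$, $\|\cdot\|_y$ refer to the uniform measure on the subcube where $y$ is fixed. Write $R=R_J$ and $\ell_J=\sum_{i\in J}\beta_i(y)x_i$. By (\ref{bonami}) and Lemma \ref{lem_blocks},
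\[ \|R(X)\|_{9N}\le(9N)^{d/2}\|R\|\le e^{-1},\qquad
\Big\|\sum_{i \in J}\beta_i(X)^2\Big\|_{5r}\le(10r)^{d-1}\|\ell_J\|^2\le e^{-2}. \]
In particular $\PP(|R(X)|>1)\le e^{-9N}$. By Markov's inequality, outside a set of $y$ of measure at most $2e^{-10r}$ we have
\begin{equation}\label{good}
\sum_{i\in J}\beta_i(y)^2\le1\qquad\text{and}\qquad\PP_y(E^c)\le e^{-8N},\quad\text{where } E=\{|R|\le1\}.
\end{equation}
For the exceptional $y$ we take $Q=0$, at a cost of at most $2\omega(v)e^{-5r}$. It remains to fix $y$ satisfying (\ref{good}) and to find a polynomial $Q$ of degree at most $N$ on the subcube with
\begin{equation}\label{goal}
\|g_v(F)-Q\|_y\le\omega(v)\big(e^{-cL^2}\|\chi(F)\|_y+e^{-5r}\big).
\end{equation}

\medskip\noindent{\em The tilt.} On the subcube, write $F=u+4+R$, where $u$ is affine with coefficients $\beta_i$. Put $\Lambda(s)=\log\EE_ye^{2su}$. Let $s$ be the smallest number in $[0,r]$ for which $\Lambda'(s)\ge0$ or $\Lambda(s)\le-10r$, and let $s=r$ if there is none. Then
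\begin{equation}\label{tilt}
-10r\le\Lambda\le0\ \text{ on }[0,s],\qquad s\Lambda'(s)\le0 .
\end{equation}
We claim that
\[ e^{\Lambda(s)}\le e^{10s}\big(2\,\PP_y(u\ge-2)+e^{-10r}\big). \]
This is clear if $s=r$ or $\Lambda(s)=-10r$. If $s=0$, then $\EE_yu\ge0$, so $\PP_y(u\ge0)\ge1/2$ by symmetry. In the remaining case $\Lambda'(s)=0$. Under the product measure with density $e^{2su-\Lambda(s)}$, the function $u$ then has mean zero and variance at most one. Chebyshev's inequality gives $\frac34e^{\Lambda(s)}\le\EE_ye^{2su}1_{\{|u|\le2\}}\le e^{4s}\PP_y(u\ge-2)$, proving the claim. Since $\chi(F)=1$ on $E\cap\{u\ge-2\}$, it follows that
\begin{equation}\label{chernoff}
\|e^{sF}1_E\|_y\le e^{5s+\Lambda(s)/2}\le2e^{10s}\big(\|\chi(F)\|_y+e^{-5r}\big).
\end{equation}

Let $D(\lambda)=\sum_i\min(1,\lambda^2\beta_i^2)$. With $w_i=2s\beta_i$, (\ref{tilt}) gives
\[ 10r\ge s\Lambda'(s)-\Lambda(s)=\sum_i\big(w_i\tanh w_i-\log\cosh w_i\big)\ge cD(s). \]
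Also, $D(1)\le1$, and $D(\lambda)/\lambda^2$ is non-increasing. Hence $W=L^4\max(1,s)$ satisfies
\begin{equation}\label{small}
W+D(2W)\le CrL^8\le Cj/L .
\end{equation}

\medskip\noindent{\em High frequencies.} Since $\log(2+W)\le2L$, the bound (\ref{decay}) implies
\[ |h(\xi+v)|\le e^{-cL^2(1+s)}(1+|\xi+v|)^{-3}\qquad(\Re\xi\ge W,\ |\Im\xi|\le s). \]
In the definition of $g_v$, deform the contour to $\gamma=[0,W]\cup[W,W-\ii s]$, followed by the horizontal ray from $W-\ii s$. We have $\int_\gamma|h(\xi+v)|\,|d\xi|\le\omega(v)$. On the ray $|e^{\ii\xi F}|=e^{sF}$, so the ray contributes at most $\omega(v)e^{-cL^2(1+s)}e^{sF}$ to $|g_v(F)|$. By (\ref{chernoff}),
\begin{equation}\label{high}
\Big\|\Big(g_v(F)-\int_\gamma h(\xi+v)e^{\ii\xi F}d\xi\Big)1_E\Big\|_y
\le\omega(v)\,e^{-cL^2}\big(\|\chi(F)\|_y+e^{-5r}\big).
\end{equation}

\medskip\noindent{\em Low frequencies.} Let $\xi\in\gamma$ and $z=\ii\xi$, so that $0\le\Re z\le s$ and $|z|\le2W$. The function $f=e^{zu}$ satisfies $\|f\|_y\le1$ by (\ref{tilt}), and it is a multiple of $\prod_i(\cosh z\beta_i+x_i\sinh z\beta_i)$. Therefore
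\[ \sum_{S \subseteq J}2^{\#(S)}|\hat f(S)|^2=\|f\|_y^2\prod_i\Big(1+\frac{|\sinh z\beta_i|^2}{\cosh(2\beta_i\Re z)}\Big)\le e^{2D(2W)}, \]
and $\|f-\Pi_jf\|_y\le2^{-j/2}e^{D(2W)}$, the projection being taken on the subcube. Let $T$ be the Taylor polynomial of degree $j$ of the exponential function. On $E$, the number $w=z(4+R)$ has modulus at most $10W$, so $|T(w)|\le e^{10W}$ and, by (\ref{small}), $|e^w-T(w)|\le e^{-j}$. Using (\ref{small}) again, the polynomial $Q_\xi=(\Pi_jf)\cdot T(z(4+R))$, of degree at most $N$, satisfies
\begin{equation}\label{low}
\|(e^{\ii\xi F}-Q_\xi)1_E\|_y\le e^{-j}+2^{-j/2}e^{10W+D(2W)}\le e^{-j/4}.
\end{equation}
Set $Q=\int_\gamma h(\xi+v)Q_\xi\,d\xi$. From (\ref{high}) and (\ref{low}),
\begin{equation}\label{onE}
\|(g_v(F)-Q)1_E\|_y\le\omega(v)\big(e^{-cL^2}\|\chi(F)\|_y+\tfrac12e^{-5r}\big).
\end{equation}

\medskip\noindent{\em The complement of $E$.} By (\ref{onE}), $\|Q1_E\|_y\le2\omega(v)$. By the Cauchy--Schwarz inequality, (\ref{bonami}) with $q=4$, and (\ref{good}),
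\[ \|Q1_{E^c}\|_y\le3^{N/2}e^{-2N}\|Q\|_y\le e^{-N}\|Q\|_y . \]
Hence $\|Q\|_y\le4\omega(v)$, and $\|(g_v(F)-Q)1_{E^c}\|_y\le5\omega(v)e^{-N}$. Adding this to (\ref{onE}) gives (\ref{goal}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_upper}]
Let $K=4mN+d$; then $2(K+d)\le Cr^2L^{5d+9}\le k$. A set with more than $K-d$ elements meets some block in more than $N$ elements. By Parseval's identity and Lemma \ref{lem_main},
\[ \|g_v(F)-\Pi_{K-d}\,g_v(F)\|\le2\sqrt m\,\omega(v)\big(e^{-cL^2}\|\chi(F)\|+3e^{-5r}\big). \]
The factor $(2K+1)^{d/2}\|P\|\sqrt m$ is at most $r^C$, while $e^{-cL^2}$ decays faster than any power of $r$. Thus Lemma \ref{lem_transfer} yields
\[ \Big|\,\|\chi(F(Y))\|_2-\|\chi(F(X))\|_2\Big|\le r^{-2}\|\chi(F(X))\|_2+e^{-3r}. \]
Both norms are at most one, so
\[ \big|\EE\chi^2(F(Y))-\EE\chi^2(F(X))\big|\le3r^{-2}\,\EE\chi^2(F(X))+3e^{-3r}. \]
As $1_{[1,\infty)}\le\chi^2\le1_{(-1,\infty)}$, we obtain (\ref{compare}) in both directions. Apply it with $t=a_{r+2}+\Delta$, and apply the interchanged version with $t=a_{r-1}-\Delta$. This gives
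\[ a_{r-1}-2\Delta\le b_r\le b_{r+1}\le a_{r+2}+2\Delta , \]
and $a_{r+2}-a_{r-1}\le C\Delta$ by (\ref{local}).
\end{proof}

\subsubsection{}
We pass to Theorem \ref{thm_linear}; in this section all constants are universal. On the cube, $H=\{S\ge0\}$ for some $S(x)=\sum\beta_ix_i-t$, and after changing signs we may assume that $\beta_i\ge0$. If at most $k$ coefficients are non-zero, the two probabilities in (\ref{halfspace}) coincide. Otherwise we rescale $S$ so that
\[ \sum_i\min(1,\beta_i^2)=M,\qquad M=10^{-4}k . \]
The next lemma uses sandwiching polynomials, as in \cite{BGP,DGJSV}. They are obtained by Taylor expansion of band-limited functions, as in \cite{KNW,DKN}. To get a relative error, we first tilt and then approximate a truncated exponential (cf.\ \cite{GV}).

\begin{lemma}\label{lem_sandwich}
If $k\ge8$, then $\big|\PP(S(Y)\ge0)-\PP(S(X)\ge0)\big|\le C\,\EE e^{-|S(X)|}+Ce^{-k/4}$.
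\end{lemma}

\begin{proof}
Fix an even integer $q\in[k/4,k/2]$. At most $M$ coordinates have $\beta_i>1$. They are uniform under $Y$, and conditionally on them the other coordinates are $q$-wise independent. It therefore suffices to prove the inequality for a $q$-wise independent $Y$ and for $S=a+\ell$, where $\ell=\sum\beta_ix_i$, $|\beta_i|\le1$ and $\sum\beta_i^2\le M$. The argument below applies equally to $\{S>0\}$, so by passing to $-S$ we may assume that $a\le0$.

Let $\PP_s$ be the product measure with density proportional to $e^{sS}$. Choose $s\in[0,1]$ so that $S$ has mean zero under $\PP_s$. If this is impossible, take $s=1$; the mean is then negative. We claim that
\begin{equation}\label{untilt}
\EE\,\frac{e^{sS(X)}}{1+S(X)^2}\le C\,\EE e^{-|S(X)|}.
\end{equation}
Let $\sigma^2$ be the variance of $S$ under $\PP_s$. By the Berry--Esseen theorem, its distribution function is within $2/\sigma$ of the Gaussian one with the same mean and variance. We use this when $\sigma\ge5$, and Chebyshev's inequality when $\sigma<5$. If the mean is zero, we find that $S$ falls in any given unit interval with $\PP_s$-probability at most $C/(1+\sigma)$, while $\PP_s(|S|\le10)\ge c/(1+\sigma)$. So the left-hand side of (\ref{untilt}) is at most $C\,\EE e^{sS}1_{\{|S|\le10\}}$. If $s=1$ and the mean is negative, then $\PP_1(S\le10)\ge1/10$, and the left-hand side is at most $10\,\EE e^S1_{\{S\le10\}}$. In both cases (\ref{untilt}) follows.

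Fix a real Schwartz function $\kappa$ whose Fourier transform $\hat\kappa$ is supported in $[-1,1]$ and equals one on $[-\frac12,\frac12]$. Let $e_s(w)=e^{-sw}1_{\{w>0\}}$. Then
\[ |e_s(w)-(e_s*\kappa)(w)|\le\frac C{1+w^2}. \]
Indeed, the difference is uniformly bounded, and its Fourier transform $(1-\hat\kappa(\xi))/(s+\ii\xi)$ has a second derivative bounded in $L^1$, uniformly in $s \in [0,1]$. Convolving $(1+w^2)^{-1}$ with the Fej\'er kernel gives a function $\psi$ comparable to $(1+w^2)^{-1}$, with spectrum in $[-1,1]$. Hence $G_\pm(w)=e^{sw}(e_s*\kappa\pm C\psi)(w)$ satisfy
\[ G_-\le1_{(0,\infty)}\le1_{[0,\infty)}\le G_+,\qquad
(G_+-G_-)(w)\le\frac{Ce^{sw}}{1+w^2},\qquad |G_\pm^{(i)}(w)|\le C2^ie^{sw} \]
for all $i\ge0$. The last bound is Bernstein's inequality combined with the Leibniz rule.

Let $T_\pm$ be the Taylor polynomial of degree $q-1$ at zero of $w\mapsto G_\pm(a+w)$, and let $\rho(w)=C(15w/q)^q$. Recall that $sa\le0$. For $|w|\le q$,
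\[ |G_\pm(a+w)-T_\pm(w)|\le Ce^q(2|w|)^q/q!\le\rho(w). \]
For $|w|>q$ we have $1+|T_\pm(w)|\le C(2e|w|/q)^q\le\rho(w)$. So on the whole line, both $1_{\{a+w\ge0\}}$ and $1_{\{a+w>0\}}$ lie between $T_--\rho$ and $T_++\rho$, and
\[ T_+(w)-T_-(w)\le(G_+-G_-)(a+w)+2\rho(w). \]
The polynomials $T_\pm(\ell)\pm\rho(\ell)$ have the same expectations at $X$ and at $Y$. Thus the two probabilities differ by at most $\EE(G_+-G_-)(S(X))+4\,\EE\rho(\ell(X))$. The first term is bounded by (\ref{untilt}). By (\ref{bonami}), the second is at most $C(15\sqrt{M/q})^q\le Ce^{-q}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_linear}]
It remains to estimate $\EE e^{-|S(X)|}$. As in \cite{KK}, we relate the mass of a short interval to first-level Fourier coefficients. Let $w_i=\min(1,\beta_i)$ and $Z=\sum w_iX_i$, so that $\EE Z^2=M$. Fix $u\in\RR$, and put $f=\min(1,(S-u)_+/3)$. Changing a coordinate $x_i$ from $-1$ to $1$ never decreases $f$, and it increases $f$ by at least $2w_i/3$ if $u\le S(x)<u+1$. By Hoeffding's inequality, $\sum w_i^21_{\{X_i=-1\}}\ge M/4$ with probability at least $1-e^{-M/8}$. Hence
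\[ \EE f(X)Z\ge\frac23\,\EE\Big[1_{\{u\le S(X)<u+1\}}\sum_iw_i^21_{\{X_i=-1\}}\Big]
\ge\frac M6\Big(\PP(u\le S(X)<u+1)-e^{-M/8}\Big). \]
On the other hand, $\PP(Z>2\sqrt{Mr})\le e^{-2r}$, so the Cauchy--Schwarz inequality gives
\[ \EE f(X)Z\le2\sqrt{Mr}\;\PP(S(X)\ge u)+\sqrt M\,e^{-r}. \]
Set $p(u)=\PP(S(X)\ge u)+e^{-r}$ and $\eps=12\sqrt{r/M}$. If $k/r$ is large enough, then $\eps\le1/2$ and the two estimates yield
\[ p(u)-p(u+1)\le\eps\,p(u)\qquad(u\in\RR). \]
In particular $p(u)\le2p(u+1)$, and so $\PP(i\le S(X)<i+1)\le\eps\,2^{|i|}p(0)$ for every integer $i$. Summing over $i$, we get $\EE e^{-|S(X)|}\le C\eps\,p(0)$. Since $e^{-k/4}\le\eps e^{-r}$, Lemma \ref{lem_sandwich} gives (\ref{halfspace}).

If $k\ge C'r$, then (\ref{halfspace}) shows that $\PP(P(Y)>a_{r+1})<e^{-r}<\PP(P(Y)\ge a_{r-1})$, whence $a_{r-1}\le b_r\le a_{r+1}$. Likewise $b_{r+1}\le a_{r+2}$, and (\ref{local}) completes the proof.
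\end{proof}

\subsubsection{}
The examples come from quadrature formulae, whose relevance to limited independence was observed in \cite{BGP}. We first transplant them to the cube. Divide $mq$ coordinates into $m$ groups of size $q$, and let $S(x)\in\RR^m$ be the vector of group sums divided by $\sqrt q$.

\begin{lemma}\label{lem_lift}
Let $Z$ be a bounded random vector in $\RR^m$ whose moments up to order $k$ are those of the standard Gaussian vector. Then there are $k$-wise independent $Y_q\in\{-1,1\}^{mq}$ such that $S(Y_q)\to Z$ in distribution as $q\to\infty$.
\end{lemma}

\begin{proof}
Let $\mu_q$ be the law of $S(X)$, and let $\nu_q$ be the law of $Z$ rounded to a nearest point of the support of $\mu_q$. The moments of $\mu_q-\nu_q$ up to order $k$ tend to zero. Let $B$ be the unit ball. By the central limit theorem, the Gram matrix of the monomials of degree at most $k$ in $L^2(1_B\mu_q)$ has a non-singular limit. So for large $q$ there is a polynomial $f_q$ such that $f_q1_B\mu_q$ has the same moments up to order $k$ as $\mu_q-\nu_q$, and $\eps_q=\max_B|f_q|\to0$. Then
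\[ (1-\eps_q)(\nu_q+f_q1_B\mu_q)+\eps_q\mu_q \]
is a probability measure which shares these moments with $\mu_q$ and converges to the law of $Z$. Let $S(Y_q)$ have this law, and let $Y_q$ be conditionally uniform given $S(Y_q)$. Symmetrizing a polynomial of degree at most $k$ within each group produces a polynomial of degree at most $k$ in $S$. Hence $Y_q$ is $k$-wise independent.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_lower}]
Let $r$ be large, and set
\[ \alpha=\Big\lfloor\frac r{4\log r}\Big\rfloor-1,\qquad m=2\alpha+2,\qquad n_0=\lfloor r/2\rfloor,\qquad\theta=\frac{m^2}{13k}. \]
If $G$ is a standard Gaussian vector in $\RR^m$, then $|G|^2/2$ has density $x^\alpha e^{-x}/\alpha!$. We use two classical quadrature formulae for this density \cite{A,Sz}, both with positive weights and exact up to degree $2k-1$. The Gauss formula has nodes at the zeros of the Laguerre polynomial $L_k^{(\alpha)}$. The Radau formula has nodes at $0$ and at the zeros of $L_k^{(\alpha+1)}$, and its weight at $0$ is
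\[ \binom{k+\alpha+1}{k}^{-1}\ge(k+1)^{-\alpha-1}\ge e^{-r/2}. \]
To locate the nodes, let $\beta\in\{\alpha,\alpha+1\}$. The function $y=x^{(\beta+1)/2}e^{-x/2}L_k^{(\beta)}(x)$ vanishes at $0$ and at $\infty$, and by \cite[(5.1.2)]{Sz},
\[ y''=\Big(\frac14+\frac{\beta^2-1}{4x^2}-\frac{2k+\beta+1}{2x}\Big)y . \]
The coefficient is positive for $x\le m^2/(25k)$ and for $x\ge5k$. By the maximum principle, $y$ has no positive zeros in these ranges.

Let $|Z|^2/2$ be distributed according to a mixture of the two formulae, and let the direction of $Z$ be uniform and independent of $|Z|$. In this way we obtain, for each $\lambda\in[0,e^{-r/2}]$, a random vector $Z_\lambda \in \RR^m$ with Gaussian moments up to order $k$, such that
\[ \PP(Z_\lambda=0)=\lambda,\qquad\PP\big(\theta\le|Z_\lambda|^2\le10k\big)=1-\lambda . \]

Now take $n=n_0+mq$. Let $V=(x_1+\cdots+x_{n_0})/\sqrt{n_0}$, form $S$ from the other $mq$ coordinates, and define
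\[ P=V^{d-2}\big(\sqrt m\,V^2+m-|S|^2\big). \]
Since $|S(X)|^2$ has mean $m$ and variance at most $2m$, we have $\|P(X)\|_2\le C\sqrt m$. Let the first $n_0$ coordinates of $Y$ be uniform. Given them, draw the others by Lemma \ref{lem_lift}. Use $Z_\lambda$ with $\lambda=2^{n_0}e^{-r-1/2}\le e^{-r/2}$ if the first $n_0$ coordinates all equal $1$, and use $Z_0$ otherwise. Then $Y$ is $k$-wise independent.

Consider the limit law of $P(Y)$ as $q\to\infty$. With probability $e^{-r-1/2}$ we have $V=\sqrt{n_0}$ and $S=0$, and then $P$ takes the value
\[ P_*=n_0^{d/2-1}\big(\sqrt m\,n_0+m\big). \]
Otherwise $V^2\le n_0$ and $\theta\le|S|^2\le10k$. Our assumptions on $k$ give $\theta\le m$ and $10k\le\sqrt m\,n_0$, so in this case $|P|\le P_*-n_0^{d/2-1}\theta$. Therefore, for large $q$,
\[ \frac{b_{r+1}-b_r}{\|P(X)\|_2}\ge\frac{n_0^{d/2-1}\,\theta}{2C\sqrt m}\ge c\,\frac{(r/\log r)^{3/2}}k\,r^{\frac d2-1}.\qedhere \]
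\end{proof}

\begin{remark}\label{rem_sharp}
The estimate (\ref{halfspace}) is sharp up to the constant. Let $r\ge1$, let $t$ be the $e^{-r}$-quantile of the standard Gaussian law, and let $H_i$ be the orthonormal Hermite polynomials. There is a quadrature formula with positive weights, exact up to degree $k$, which has a node at $t$ of weight $1/\sum_{i\le k}H_i(t)^2$; see \cite{A}. Mehler's formula with $\rho=k/(k+1)$ gives
\[ \sum_{i\le k}H_i(t)^2\le e\sum_{i\ge0}\rho^iH_i(t)^2=\frac{e}{\sqrt{1-\rho^2}}\,e^{\rho t^2/(1+\rho)}\le C\sqrt k\,e^{t^2/2}\le C\sqrt{k/r}\;e^{r}. \]
Apply Lemma \ref{lem_lift} with $m=1$. For small $\delta$ and large $n$, both halfspaces $\{\sum x_i\ge(t\pm\delta)\sqrt n\}$ have measure close to $e^{-r}$, and for one of them the left-hand side of (\ref{halfspace}) is at least $c\sqrt{r/k}\,e^{-r}$.
\end{remark}

\begin{remark}
For fixed $d\ge2$, Theorems \ref{thm_upper} and \ref{thm_lower} place the order of independence needed for (\ref{local}), with a constant depending on $d$, between $r^{3/2-o(1)}$ and $r^{2+o(1)}$. We have not closed this gap, and we conjecture that $3/2$ is the correct exponent.
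\end{remark}

\begin{thebibliography}{99}

\bibitem{A} N.~I.~Akhiezer, {\em The classical moment problem and some related questions in analysis}. Oliver and Boyd, 1965.

\bibitem{BGP} I.~Benjamini, O.~Gurel-Gurevich, R.~Peled, On $k$-wise independent distributions and Boolean functions. arXiv:1201.3261.

\bibitem{BS} M.~Bun, T.~Steinke, Weighted polynomial approximations: limits for learning and pseudorandomness. arXiv:1412.2457.

\bibitem{DL} L.~Devroye, G.~Lugosi, Local tail bounds for functions of independent random variables. Ann.\ Probab.\ 36 (2008).

\bibitem{DGJSV} I.~Diakonikolas, P.~Gopalan, R.~Jaiswal, R.~Servedio, E.~Viola, Bounded independence fools halfspaces. SIAM J.\ Comput.\ 39 (2010).

\bibitem{DIKL} I.~Diakonikolas, G.~Iakovidis, D.~M.~Kane, S.~Liu, Testable learning of general halfspaces under Massart noise. arXiv:2602.22300.

\bibitem{DKN} I.~Diakonikolas, D.~M.~Kane, J.~Nelson, Bounded independence fools degree-2 threshold functions. arXiv:0911.3389.

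\bibitem{GV} S.~W.~Graham, J.~D.~Vaaler, A class of extremal functions for the Fourier transform. Trans.\ Amer.\ Math.\ Soc.\ 265 (1981).

\bibitem{I} A.~E.~Ingham, A note on Fourier transforms. J.\ London Math.\ Soc.\ 9 (1934).

\bibitem{K1} D.~M.~Kane, $k$-independent Gaussians fool polynomial threshold functions. arXiv:1012.1614.

\bibitem{K2} D.~M.~Kane, The correct exponent for the Gotsman--Linial conjecture. Comput.\ Complexity 23 (2014), 151--175.

\bibitem{KNW} D.~M.~Kane, J.~Nelson, D.~P.~Woodruff, On the exact space complexity of sketching and streaming small norms. Proc.\ SODA, 2010.

\bibitem{KK} N.~Keller, O.~Klein, Biased halfspaces, noise sensitivity, and local Chernoff inequalities. Discrete Analysis (2019); arXiv:1710.07429.

\bibitem{KS} B.~Klartag, S.~Sodin, Local tail bounds for polynomials on the discrete cube. In {\em Geometric aspects of functional analysis}, Lecture Notes in Math.\ 2327, Springer, 2023, 223--230.

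\bibitem{N} {\em Near-optimal independence for fooling Gaussian PTFs}. Preprint, arXiv:2612.47788.

\bibitem{O} R.~O'Donnell, {\em Analysis of Boolean functions}. Cambridge University Press, 2014.

\bibitem{SSS} J.~P.~Schmidt, A.~Siegel, A.~Srinivasan, Chernoff--Hoeffding bounds for applications with limited independence. SIAM J.\ Discrete Math.\ 8 (1995).

\bibitem{Sz} G.~Szeg\H{o}, {\em Orthogonal polynomials}, 4th edition. Amer.\ Math.\ Soc., 1975.

\end{thebibliography}

\end{document}
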